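\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Law}{\operatorname{Law}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}
\title{The root-exponential limit of Runge--Kutta acceleration
for Schr\"odinger--F\"ollmer samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger--F\"ollmer samplers reach a target distribution in unit time.
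Lin, Wang and Zhang recently raised their order to $3/2$, up to a logarithm,
by a stochastic Runge--Kutta scheme. We determine how far this kind of
acceleration can go. We consider all Runge--Kutta samplers with exact drift
and $n$ stages in total that are exact for the reference Gaussian. The nodes,
the order and the correlations of the Gaussian stage noises are arbitrary.
The density of the target relative to the Gaussian is assumed to be bounded
below and to have $k\ge2$ bounded derivatives. In each fixed dimension, the
smallest worst-case $L^2$-Wasserstein error of such samplers with bounded
coefficient sums, implicit ones included, is
$\exp(-(\pi\sqrt{k+1}+o(1))\sqrt n)$. The constant is $\pi\sqrt5$ under the
smoothness condition used for the order $3/2$ scheme. If one scheme must serve
all dimensions and its coefficients are unrestricted, the smallest error is
$\exp(-\Theta(\sqrt n))$, and an explicit sampler attains it. A lower bound of
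the latter form persists for randomized nodes when the coefficient sums are
bounded. Adaptive and accept--reject algorithms are outside the scope of these
lower bounds.
\end{abstract}

\section{Introduction}
\noindent
Many computations in statistics and machine learning require samples from a
prescribed distribution $\mu$ on $\R^d$. Langevin algorithms produce them by
running an ergodic diffusion for a long time \cite{DM}. An alternative, going
back to F\"ollmer \cite{Fo}, reaches $\mu$ at time one. Let $g$ be the density
of $\mu$ with respect to the standard Gaussian measure $\gamma$, and let $Q_s$
be the heat semigroup. Then the solution of
\begin{equation}\label{eq:sde}
 \mathrm dX_t=f(t,X_t)\dd t+\mathrm dW_t,\qquad X_0=0,\qquad
 f(t,x):=\nabla\log Q_{1-t}g(x),
\end{equation}
satisfies $X_1\sim\mu$.

For the Euler scheme with step size $h$, Huang et al.\ \cite{HJ} bounded the
$L^2$-Wasserstein error by $\mathcal O(\sqrt{dh})$. Wang and Zhang \cite{WZ}
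improved this to $\mathcal O(dh)$ for smoother targets. Lin, Wang and Zhang
\cite{LWZ} then introduced the stochastic Runge--Kutta (SRK) sampler
\begin{equation}\label{eq:lwz}
\begin{aligned}
 Y_{j+1}&=Y_j+\tfrac h3f(jh,Y_j)+\tfrac{2h}3f\big(jh+\tfrac34h,H_j\big)+\Delta W_j,\\
 H_j&=Y_j+\tfrac{3h}4f(jh,Y_j)+\tfrac3{2h}\int_{jh}^{(j+1)h}(W_s-W_{jh})\dd s,
\end{aligned}
\end{equation}
and proved the bound $\mathcal O((dh)^{3/2}|\ln h|)$. Their hypotheses hold
when $g$ is bounded below and has four bounded derivatives. The main obstacle
in their analysis is the singularity of the time derivatives of $f$ at $t=1$.
This suggests the following question.

\medskip
\emph{If the order, the time grid and the stage noises may all be chosen
freely, how accurate can a Runge--Kutta sampler be, and what does the
singularity at $t=1$ really cost?}
\medskip

Related work on diffusion models does not settle it. Schemes of a fixed order
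give algebraic rates \cite{WCW,HHL,PTW}. Gatmiry, Chen and Salim \cite{GCS} use
collocation to obtain a dimension-free cost that is polylogarithmic in the
accuracy $\epsilon$. Their targets are Gaussian convolutions of compactly
supported measures, so there is no endpoint singularity. Chen, Chewi,
Daskalakis and Rakhlin \cite{CCDR} treat general targets and inexact scores at
a cost cubic in $\ln(1/\epsilon)$, using rejection steps. The lower bounds in
\cite{XP,SWZ} concern the dimension and rely on possible score errors. The
closest lower bound is that of Becker et al.\ \cite{BK}: for Gaussian targets
of condition number $\kappa$, oblivious linear samplers need
$\Theta(\ln\kappa\,\ln(\sqrt d/\epsilon))$ scores in total variation. This is
linear in $\ln(1/\epsilon)$ when $\kappa$ is bounded. We show that small
smooth perturbations of the standard Gaussian already require the square of
$\ln(1/\epsilon)$.

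Let $\err_{k,d}(\T)$ be the worst $L^2$-Wasserstein error of the SRK sampler
with tableau $\T$, over targets on $\R^d$ for which $g$ is bounded below and
has $k\ge2$ bounded derivatives. Let $n$ be the total number of stages and
$|\T|$ the largest absolute row sum of the coefficients. Section
\ref{sec:setting} gives the precise definitions. Our contributions are the
following.

\begin{itemize}
\item In fixed dimension we find the optimal rate together with its constant.
For all $d\ge1$, $k\ge2$ and $K\ge3$, with implicit schemes allowed,
\[
 \inf_{|\T|\le K}\err_{k,d}(\T)=\exp\Big(-\big(\pi\sqrt{k+1}+o(1)\big)\sqrt n\Big)
 \qquad(n\to\infty).
\]
The setting of \cite{LWZ} is $k=4$ (Theorems \ref{thm:low} and \ref{thm:sharp}).

\item Uniformly in the dimension, and with no restriction on the coefficients,
\[
 c\,n^{-7/2}e^{-2\pi\sqrt n}\le\inf_{\T}\sup_{d\ge1}\err_{k,d}(\T)\le Ce^{-c\sqrt n}.
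\]
The upper bound needs only $k=2$. It is attained by an implicit sampler with
$|\T|\le2$, and also by an explicit sampler with very large coefficients
(Theorems \ref{thm:high} and \ref{thm:up}).

\item Drawing the tableau at random, as in the randomized midpoint method
\cite{SL}, does not remove the barrier. If $|\T|\le K$ almost surely, with
$K\ge1$, the worst error over all dimensions is at least
$cK^{-2}e^{-40\sqrt n}$ (Theorem \ref{thm:high}).
\end{itemize}

The mechanism is as follows. The drift feels an oscillation of $g$ at frequency
$\sqrt\lambda$ only during a final time interval of length about $1/\lambda$.
To first order, the response of any SRK sampler to this oscillation is an
$n$-point quadrature of $\int_0^1e^{-\lambda s}\dd s$, and one rule must serve
all $\lambda$. Root-exponential rates for such scalar problems are classical
\cite{Ne,An,BH}, and Lemma \ref{lem:newman} adapts Newman's argument. The task
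here is to transfer them to a nonlinear sampler without losing the constant,
and to handle arbitrary or random coefficients. In the random case we use the
fluctuation caused by the random nodes, an effect also exploited for Langevin
schemes in \cite{CCLZ}. Our upper bounds combine the heat flow transport of Kim
and Milman \cite{KM}, geometric grids as in $hp$ time stepping \cite{SS}, and
the arcsine change of variable of \cite{KT,HT}.

Section \ref{sec:setting} introduces the targets and the samplers. Section
\ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs
samplers that match them. Section \ref{sec:end} lists what remains open. Three
auxiliary results are proved in the appendices.

\section{Schr\"odinger--F\"ollmer diffusion and Runge--Kutta samplers}
\label{sec:setting}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ or $\C^d$ and for the
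operator norm of tensors. The $L^q$ norm is $\|\cdot\|_q$, taken with respect
to $\gamma$ for functions on $\R^d$. The $L^2$-Wasserstein distance is $\W$.
With $Z\sim\gamma$, the heat and Ornstein--Uhlenbeck semigroups are
\[
 Q_s\phi(x)=\E\phi(x+\sqrt sZ),\qquad P_\tau\phi(x)=Q_{1-e^{-2\tau}}\phi(e^{-\tau}x).
\]
Unless stated otherwise, positive constants $c,C$ depend only on the parameters
$k,L,\rho$ below. They may change from line to line.

\subsection{The class of targets}
Fix an integer $k\ge2$ and numbers $L>0$ and $\rho\in(0,1)$.

\begin{assumption}\label{ass}
The target is a probability measure $\mu=g\gamma$ with $g\ge\rho$, and
$g,\nabla g,\dots,\nabla^{k-1}g$ are $L$-Lipschitz.
\end{assumption}

Denote the set of these $g$ by $\mathcal G^k_d$. The case $k=2$ is
\cite[Assumption 2.2]{LWZ}. For $g\in\mathcal C^4$, the case $k=4$ is the
condition of \cite[Proposition 3.2]{LWZ}, under which the error bound for
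\eqref{eq:lwz} applies. All targets in our lower bounds are
$\mathcal C^\infty$. With $\ell:=L/\rho+L^2/\rho^2$, Assumption \ref{ass} gives
\begin{equation}\label{eq:f}
 \|f(t,x)\|\le\ell,\qquad\|f(t,x)-f(t,y)\|\le\ell\|x-y\|.
\end{equation}
The diffusion at temperature $\beta$ studied in \cite{WZ,LWZ} becomes
\eqref{eq:sde} after division by $\sqrt\beta$. This only affects $L$ and
constant prefactors, so we take $\beta=1$.

\subsection{Stochastic Runge--Kutta samplers}
We treat a whole run over $[0,1]$ as a single Runge--Kutta step. An $n$-stage
\emph{tableau} $\T$ consists of nodes $t_1,\dots,t_n\in[0,1]$, real
coefficients $a_{ij},b_j$, and a covariance matrix
$(\Sigma_{ij})_{0\le i,j\le n}$ with $\Sigma_{00}=1$. In dimension $d$, let
$(G_0,\dots,G_n)$ be centered Gaussian with covariance
$\Sigma\otimes\mathbf I_d$. The sampler is
\begin{equation}\label{eq:srk}
 H_i=G_i+\sum_{j=1}^na_{ij}f(t_j,H_j)\quad(1\le i\le n),\qquad
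 Y=G_0+\sum_{j=1}^nb_jf(t_j,H_j).
\end{equation}
The condition $\Sigma_{00}=1$ says that it is exact for $\mu=\gamma$. Set
\[
 |\T|:=\max\Big\{\sum_j|b_j|,\ \max_i\sum_j|a_{ij}|\Big\},\qquad
 \err_{k,d}(\T):=\sup_{g\in\mathcal G^k_d}\W\big(\Law(Y),g\gamma\big).
\]
The tableau is \emph{explicit} if $a_{ij}=0$ for $j\ge i$, and then $n$ is the
number of drift evaluations. For implicit tableaux our lower bounds hold for
every measurable solution of \eqref{eq:srk}. In our constructions the solution
is unique.

Scheme \eqref{eq:lwz} is explicit, with $n=2/h$ and $|\T|=1$. The form
\eqref{eq:srk} also covers nonuniform grids, variable orders, multistep methods
and deterministic flows started from $G_0$. A \emph{random tableau} is drawn
first, from a law that depends on neither $g$ nor $d$, and \eqref{eq:srk} is
run conditionally on it. In that case $\Law(Y)$ is the unconditional law.

\section{Lower bounds for Runge--Kutta samplers}\label{sec:lower}
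\noindent
Given a tableau, put
$\sigma_j:=\frac12(1-t_j)+\frac12(\Sigma_{jj}-2\Sigma_{0j}+1)\ge0$.
For $\lambda>0$ and $x\in\R$ define
\[
 F_{\lambda,1}(x):=\frac{\cos(\sqrt\lambda x)-e^{-\lambda/2}}{\sqrt\lambda},\qquad
 F_{\lambda,2}(x):=\frac{\sin(\sqrt\lambda x)}{\sqrt\lambda},\qquad
 I(\lambda):=\int_0^1e^{-\lambda s}\dd s .
\]
Both functions $F_{\lambda,i}$ are $1$-Lipschitz and have $\gamma$-mean zero,
and $Q_sF'_{\lambda,i}=e^{-\lambda s/2}F'_{\lambda,i}$. In dimension one, the
addition formula for the cosine gives
\begin{equation}\label{eq:id}
 \sum_{i=1}^2\int F_{\lambda,i}^2\dd\gamma=I(\lambda),\qquad
 \sum_{i=1}^2\E\big[F'_{\lambda,i}(G_0)\,Q_{1-t_j}F'_{\lambda,i}(G_j)\big]=e^{-\lambda\sigma_j}.
\end{equation}
We will compare the sampling error with the quadrature error
\begin{equation}\label{eq:E}
 \mathcal E(\lambda):=I(\lambda)-\sum_{j=1}^nb_je^{-\lambda\sigma_j}.
\end{equation}

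\subsection{Lower bound in fixed dimension}
Throughout, $\alpha:=(k+1)/2$ and
$\mathsf w(\lambda):=\min\{\lambda^{1/2},\lambda^{1-\alpha}\}$. The next lemma
is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:newman}
For all $\sigma_j\ge0$ and $b_j\in\R$, the function \eqref{eq:E} satisfies
\[
 \sup_{\lambda>0}\mathsf w(\lambda)|\mathcal E(\lambda)|\ge c\,n^{-\alpha}e^{-\pi\sqrt{2\alpha n}}.
\]
\end{lemma}

\begin{thm}\label{thm:low}
(Main result: lower bound in fixed dimension)
Let $k\ge2$, $d\ge1$ and $K\ge1$. Every deterministic $n$-stage tableau with
$|\T|\le K$ satisfies
\[
 \err_{k,d}(\T)\ge cK^{-1}n^{-(k+3)/2}e^{-\pi\sqrt{(k+1)n}}-2^{-n}.
\]
\end{thm}

\begin{proof}
If $g$ depends only on $x_1$, the first coordinate of \eqref{eq:srk} is the
one-dimensional sampler. We may therefore take $d=1$. Fix $\lambda>0$ and
$F\in\{F_{\lambda,1},F_{\lambda,2}\}$, and set
\[
 g_\theta:=1+\theta aF,\qquad a:=c_0\mathsf w(\lambda)/K,\qquad
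 c_0:=\min\{\tfrac1{40},L,\tfrac{1-\rho}2\}.
\]
Then $|aF|\le2c_0$ and $|aF^{(j)}|\le c_0$ for $1\le j\le k$. Hence
$g_\theta\in\mathcal G^k_1$ for $\theta\in[-1,1]$.

A second-order Taylor expansion in $\theta$ would lose the constant in the
exponent, so we let $\theta$ be complex with $|\theta|\le1$. Since $k\ge2$, we
have $\mathsf w(\lambda)\le\min\{1,\lambda^{-1/2}\}$. On the strip
$\mathcal D:=\{|\operatorname{Im}x|\le\lambda^{-1/2}\}$,
\[
 |aQ_sF|\le3c_0,\qquad|Q_sF'|\le2,\qquad|Q_sF''|\le2\sqrt\lambda .
\]
Thus the drift $f_\theta=\theta aQ_{1-t}F'/(1+\theta aQ_{1-t}F)$ is holomorphic
in $(\theta,x)$ there, and
\[
 K|f_\theta|\le4aK\le\lambda^{-1/2},\qquad
 K|\partial_xf_\theta|\le K\big(4a\sqrt\lambda+16a^2\big)\le\tfrac12 .
\]
The stage equations therefore define a contraction of $\mathcal D^n$ in the
maximum norm. Its iterates, started at $(G_1,\dots,G_n)$, converge uniformly in
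$\theta$. So the output $Y_\theta$ is holomorphic in $\theta$, and
$|Y_\theta-G_0|\le4aK$. For real $\theta$ it is the unique output of the
sampler. It follows that
\[
 \Delta(\theta):=\E\big[F(Y_\theta)-F(G_0)\big]-\theta a\int F^2\dd\gamma
\]
is holomorphic in the unit disc, with $|\Delta|\le8aK+a\le1$. For real $\theta$
it equals $\E F(Y_\theta)-\int Fg_\theta\dd\gamma$. As $F$ is $1$-Lipschitz,
$|\Delta(\theta)|\le\err_{k,1}(\T)$ for such $\theta$.

On $[-\frac12,\frac12]$, the Taylor polynomial of $\Delta$ of degree $n$ is
within $2^{-n}$ of $\Delta$. Bernstein's inequality for the derivative of a
polynomial at the midpoint of an interval yields
\[
 |\Delta'(0)|\le2n\big(\err_{k,1}(\T)+2^{-n}\big).
\]
On the other hand, $f_0=0$, so
$\partial_\theta Y_\theta|_{\theta=0}=a\sum_jb_jQ_{1-t_j}F'(G_j)$. By
\eqref{eq:id}, the values of $\Delta'(0)$ for the two choices of $F$ add up to
$-a\mathcal E(\lambda)$. Consequently
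\[
 c_0K^{-1}\mathsf w(\lambda)|\mathcal E(\lambda)|\le4n\big(\err_{k,1}(\T)+2^{-n}\big)
 \qquad\text{for all }\lambda>0,
\]
and Lemma \ref{lem:newman} finishes the proof.
\end{proof}

\subsection{Lower bounds with arbitrary coefficients or random nodes}
Theorem \ref{thm:low} deteriorates as $K$ grows. Its proof also fails for
random nodes, because a single uniformly distributed $\sigma_1$ with $b_1=1$
gives $\E\mathcal E(\lambda)=0$ for all $\lambda$. High-dimensional targets
handle both cases. We need a finite set of frequencies that does not depend on
the nodes. Let
\[
 \lambda_i:=5\sqrt n\,e^{i\pi/\sqrt n},\qquad
 \Lambda:=\{\lambda_i+\lambda_{i'}:0\le i,i'\le n\},\qquad m:=|\Lambda|\le(n+1)^2 .
\]
The following lemma is also proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:hankel}
For all $\sigma_j\ge0$ and $b_j\in\R$,
\[
 \max_{\lambda\in\Lambda}|\mathcal E(\lambda)|\ge\delta_n:=\frac{e^{-2\pi\sqrt n}}{20\sqrt n\,(n+1)^2}.
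\]
\end{lemma}

\begin{thm}\label{thm:high}
(Main result: lower bounds over all dimensions) Let $k\ge2$.
\begin{enumerate}
\item[(i)] Every deterministic $n$-stage tableau satisfies
$\sup_d\err_{k,d}(\T)\ge c\,n^{-7/2}e^{-2\pi\sqrt n}$.
\item[(ii)] Let $K\ge1$. Every random $n$-stage tableau with $|\T|\le K$ almost
surely satisfies $\sup_d\err_{k,d}(\T)\ge cK^{-2}e^{-40\sqrt n}$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (i) put $K:=\max\{1,|\T|\}$. We let an integer $N$ tend to infinity.
Constants in terms $\mathcal O(N^{-1/2})$ and $\mathcal O(N^{-1})$ may depend
on $n$ and $K$.

\emph{Step 1: the target.}
Let $d=2mN$, and index the coordinates by
$\iota=(\lambda,i,l)\in\Lambda\times\{1,2\}\times\{1,\dots,N\}$. For
$0<a\le(2m)^{-1/2}$ and $0<\kappa\le1$ define
\[
 S_\lambda(x):=\frac1{\sqrt N}\sum_{i,l}F_{\lambda,i}(x_{\lambda,i,l}),\qquad
 S:=a\sum_{\lambda\in\Lambda}S_\lambda,\qquad
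 \Gamma(s):=e^{\kappa\tanh s},\qquad g:=\frac{\Gamma(S)}{\int\Gamma(S)\dd\gamma}.
\]
We have $\|\nabla S_\lambda\|\le\sqrt2$ and $\|\nabla S\|\le a\sqrt{2m}\le1$.
The derivatives of $S$ of orders $2,\dots,k$ are diagonal tensors, of norm
$\mathcal O(N^{-1/2})$. For large $N$, the first $k$ derivatives of $g$ are
thus bounded by $C\kappa$, and $g\ge e^{-2\kappa}$. Fix
$\kappa=\kappa(k,L,\rho)$ so small that $g\in\mathcal G^k_d$ for large $N$.

Under $\gamma$, the variables $S_\lambda$ have bounded fourth moments. By the
central limit theorem and \eqref{eq:id}, they converge in law to independent
$\zeta_\lambda\sim\mathcal N(0,I(\lambda))$. Put
$\zeta:=a\sum_\lambda\zeta_\lambda$, so that $\E\zeta^2\le a^2m\le\frac12$. For
every polynomial $\varphi$ of degree at most two,
\begin{equation}\label{eq:clt}
 \int\varphi(S_\lambda)\dd\mu\longrightarrow\frac{\E[\varphi(\zeta_\lambda)\Gamma(\zeta)]}{\E\Gamma(\zeta)}.
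\end{equation}

\emph{Step 2: the output.}
For $\iota=(\lambda,i,l)$,
\[
 \partial_\iota Q_s[\Gamma(S)](x)=aN^{-1/2}\,
 \E\big[\Gamma'(S(x+\sqrt sZ))\,F'_{\lambda,i}(x_\iota+\sqrt sZ_\iota)\big].
\]
Since $0\le\Gamma'\le\kappa\Gamma$, this gives $|f_\iota|\le aN^{-1/2}$. Hence
every coordinate of $H_j-G_j$ and of $Y-G_0$ is at most $KaN^{-1/2}$ in
absolute value. Deleting the $\iota$-th summand changes $S$ by at most
$2N^{-1/2}$, and it makes the two factors in the expectation independent.
Therefore, uniformly in $(t,x)$,
\[
 f_\iota(t,x)=aN^{-1/2}\vartheta(t,x)\,Q_{1-t}F'_{\lambda,i}(x_\iota)+\mathcal O(N^{-1}),\qquad
 \vartheta(t,\cdot):=\frac{Q_{1-t}[\Gamma'(S)]}{Q_{1-t}[\Gamma(S)]}\in[0,\kappa].
\]
Write $\vartheta_j:=\vartheta(t_j,H_j)$. Expanding each coordinate to first
order, we obtain
\[
 S_\lambda(Y)=S_\lambda(G_0)+a\sum_jb_j\vartheta_j\cdot
 \frac1N\sum_{i,l}F'_{\lambda,i}(G_{0,\iota})\,Q_{1-t_j}F'_{\lambda,i}(G_{j,\iota})+\mathcal O(N^{-1/2}).
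\]
Given $\T$, the inner average has mean $e^{-\lambda\sigma_j}$ by \eqref{eq:id},
and variance at most $2/N$. Thus
\begin{equation}\label{eq:exp}
 \Big\|S_\lambda(Y)-S_\lambda(G_0)-a\sum_jb_j\vartheta_je^{-\lambda\sigma_j}\Big\|_2=\mathcal O(N^{-1/2}).
\end{equation}
The nonlinearity survives only in the scalars $\vartheta_j$, which do not
depend on $\lambda$.

\emph{Step 3: proof of (i).}
Take $a=(2m)^{-1/2}$. By \eqref{eq:clt} and Gaussian integration by parts,
$\int S_\lambda\dd\mu\to a\bar\vartheta I(\lambda)$, where
\[
 \bar\vartheta:=\E\Gamma'(\zeta)/\E\Gamma(\zeta)\ge\kappa e^{-2}(1-\E\zeta^2)\ge c .
\]
Take expectations in \eqref{eq:exp}, and apply Lemma \ref{lem:hankel} with the
weights $b_j\E\vartheta_j/\bar\vartheta$. This gives
\[
 \sqrt2\,\W(\Law(Y),\mu)\ge\max_{\lambda\in\Lambda}\Big|\E S_\lambda(Y)-\int S_\lambda\dd\mu\Big|
 \ge a\bar\vartheta\delta_n-o(1),
\]
which proves (i).

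\emph{Step 4: proof of (ii).}
Now assume $Ka\sqrt{2m}\le1$, so that $\|H_j-G_j\|\le1$. Condition on $\T$,
take $Z$ independent of everything else, and put $v_j:=\Sigma_{jj}+1-t_j$. The
variable $S(H_j+\sqrt{1-t_j}Z)$ is within $a\sqrt{2m}$ of
$S(G_j+\sqrt{1-t_j}Z)$. The latter is a sum of $2mN$ independent terms bounded
by $2aN^{-1/2}$. Its centered fourth moment is at most $Ca^4m^2$, and its mean
is
\[
 a\sqrt N\sum_{\lambda\in\Lambda}\lambda^{-1/2}\big(e^{-\lambda v_j/2}-e^{-\lambda/2}\big).
\]
If $v_j\ne1$, the mean tends to $\pm\infty$, where $\Gamma'$ vanishes. Then
$\vartheta_j\to0$ in the conditional $L^2$ norm. If $v_j=1$, the mean is zero.
The inequality $0\le\kappa-\vartheta_j\le e^2Q_{1-t_j}[S^2](H_j)$ then bounds
the conditional $L^2$ norm of $\kappa-\vartheta_j$ by $Ca^2m$. Set
$V_\lambda:=\sum_{j:v_j=1}b_je^{-\lambda\sigma_j}$. From \eqref{eq:exp} and
dominated convergence,
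\begin{equation}\label{eq:exp2}
 \limsup_{N\to\infty}\|S_\lambda(Y)-S_\lambda(G_0)-a\kappa V_\lambda\|_2\le CKma^3 .
\end{equation}

Lemma \ref{lem:hankel} applies to each realization of $\T$. Hence some fixed
$\lambda\in\Lambda$ satisfies $\E(V_\lambda-I)^2\ge\delta_n^2/m$, where
$I:=I(\lambda)\le1$. Since $\Sigma_{00}=1$, the vector $G_0$ is independent of
$\T$, and thus of $V_\lambda$. So \eqref{eq:exp2} gives
\[
 \liminf_{N\to\infty}\|S_\lambda(Y)-a\kappa I\|_2
 \ge\sqrt{I+a^2\kappa^2\delta_n^2/m}-CKma^3
 \ge\sqrt I+\frac{a^2\kappa^2\delta_n^2}{3m}-CKma^3 .
\]
For the target, use \eqref{eq:clt} with $\varphi(s)=(s-a\kappa I)^2-I$.
Exponential tilting shows that $\E[\varphi(\zeta_\lambda)e^{\kappa\zeta}]=0$.
Moreover $|\Gamma(s)-e^{\kappa s}|\le|s|^3e^{|s|}$ and
$\|\varphi(\zeta_\lambda)\|_2\le CI$. By the Cauchy--Schwarz inequality, the
limit in \eqref{eq:clt} is at most $CIa^3m^{3/2}$. Therefore
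\[
 \lim_{N\to\infty}\|S_\lambda-a\kappa I\|_{L^2(\mu)}\le\sqrt I+Ca^3m^{3/2}.
\]
As $S_\lambda$ is $\sqrt2$-Lipschitz, we conclude that
\[
 \sqrt2\liminf_{N\to\infty}\W(\Law(Y),\mu)\ge\frac{a^2\kappa^2\delta_n^2}{3m}-CKm^{3/2}a^3 .
\]
Choose $a=c\,\delta_n^2K^{-1}m^{-5/2}$ with $c$ small. The right side is then
at least $c\,\delta_n^6m^{-6}K^{-2}$. Since $12\pi<40$, this proves (ii).
\end{proof}

\section{Runge--Kutta samplers with optimal rates}\label{sec:upper}
\noindent
We discretize the heat flow transport of \cite{KM}, which uses the same drift
as \eqref{eq:sde}. Put
\[
 u(\tau,x):=\nabla\log P_\tau g(x)=e^{-\tau}f(e^{-2\tau},e^{-\tau}x).
\]
By \eqref{eq:f}, both the norm and the Lipschitz constant of $u(\tau,\cdot)$
are at most $\ell e^{-\tau}$. Hence
\begin{equation}\label{eq:flow}
 \xi_\tau=G_0+\int_\tau^\infty u(s,\xi_s)\dd s,\qquad\tau\ge0,
\end{equation}
has a unique solution, and all flow maps are $e^\ell$-Lipschitz. The measures
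$(P_\tau g)\gamma$ solve the continuity equation with velocity $-u$ and tend to
$\gamma$ as $\tau\to\infty$. Therefore $\xi_\tau\sim(P_\tau g)\gamma$, and in
particular $\xi_0\sim\mu$.

Any Runge--Kutta method for \eqref{eq:flow} started at $G_0$ has the form
\eqref{eq:srk}. Indeed, a stage $Z_j$ at time $\tau$ corresponds to
$t_j=e^{-2\tau}$, $H_j=e^{-\tau}Z_j$ and $G_j=e^{-\tau}G_0$.

\subsection{A dimension-free sampler}
The first ingredient is a dimension-free analyticity estimate, proved in
Appendix \ref{app:B}. Its failure probability improves as $\tau\to0$, and this
is what makes the stage count optimal.

\begin{proposition}\label{prop:an}
There is $c_1=c_1(L,\rho)\in(0,\frac12)$ with the following property. Let
$g\in\mathcal G^2_d$, $\tau>0$ and $q\ge2$, and set
\[
 \omega:=\min\{1,\sqrt\tau\},\qquad h:=c_1^2\tau/\sqrt q,\qquad V(s,x):=h\,u(\tau-hs,x).
\]
Then $V(s,\cdot)$ is $\frac12$-Lipschitz for $s\in[0,1]$. Outside an event of
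probability at most $(1+L)(\omega/e)^{q/2}$, every real solution of $y'=V(s,y)$
with $\|y(0)-\xi_\tau\|\le c_1\omega/4$ extends holomorphically to $|s|<8$,
with $\|y'\|\le1$ there.
\end{proposition}

The second ingredient is Gauss collocation \cite{HNW}. Let $s_i$ and $w_i>0$,
$1\le i\le p$, be the Gauss--Legendre nodes and weights on $[0,1]$.

\begin{lemma}\label{lem:col}
Let $V$ be continuous on $[0,1]\times\R^d$ and Lipschitz in its second variable
with constant $\ell_V\le\frac12$. Let $y'=V(s,y)$. There is a unique polynomial
$\Pi$ of degree at most $p$ with $\Pi(0)=y(0)$ and
$\Pi'(s_i)=V(s_i,\Pi(s_i))$ for all $i$. It has the following properties.
\begin{enumerate}
\item[(i)] For $s\in[0,1]$, the vector $\Pi(s)-y(0)$ is a fixed linear
combination of the $V(s_i,\Pi(s_i))$ whose coefficients have absolute sum at
most $1$. The map $y(0)\mapsto\Pi(1)$ is $(1+2\ell_V)$-Lipschitz.
\item[(ii)] If $y'$ is within $\varepsilon$ of a polynomial of degree less than
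$p$ on $[0,1]$, then $\|\Pi-y\|\le4\varepsilon$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $\varphi$ of degree less than $p$, exactness of the Gauss rule
gives
\begin{equation}\label{eq:gauss}
 \int_0^1\|\varphi\|\dd s\le\Big(\sum_iw_i\|\varphi(s_i)\|^2\Big)^{1/2}\le\max_i\|\varphi(s_i)\|.
\end{equation}
This bounds the coefficient sums. The stage equations are therefore a
contraction with ratio $\ell_V$, which gives existence, uniqueness and (i). For
(ii), let $\varphi_*$ be the approximating polynomial and
$D:=\sup_{[0,1]}\|\Pi-y\|$. Applying \eqref{eq:gauss} to $\Pi'-\varphi_*$ gives
$D\le(\frac12D+\varepsilon)+\varepsilon$.
\end{proof}

\begin{thm}\label{thm:up}
(Main result: dimension-free upper bound)
For each $n$ there are an implicit tableau with $|\T|\le2$ and an explicit
tableau, both with at most $n$ stages and depending only on $n,L,\rho$, that
satisfy
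\[
 \sup_{d\ge1}\err_{2,d}(\T)\le Ce^{-c\sqrt n}.
\]
\end{thm}

\begin{proof}
The output $Y=G_0$ has error at most $\ell$. So it suffices to reach error
$Ce^{-p}$ with $Cp^2$ stages for all large integers $p$.

\emph{Step 1: the grid.}
Start from $\tau_0:=p$ and set
\[
 \omega_j:=\min\{1,\sqrt{\tau_j}\},\qquad q_j:=\frac{8p}{\ln(e/\omega_j)},\qquad
 h_j:=\frac{c_1^2\tau_j}{\sqrt{q_j}},\qquad\tau_{j+1}:=\tau_j-h_j .
\]
Stop at the first index $J$ with $\tau_J\le e^{-p}$. For $j<J$ we have
$q_j\ge2$, and step $j$ lowers $\ln\tau$ by at least $c_1^2/\sqrt{q_j}$. Hence
at most $C\sqrt p\ln p$ steps start above $1$. For an integer $1\le i\le p$ and
$\tau_j\in(e^{-i},e^{1-i}]$ we have $q_j\le16p/i$, so at most $C\sqrt{p/i}$
steps start in that interval. Summation gives
\begin{equation}\label{eq:count}
 \#\{j<J:\tau_j>e^{-\eta p}\}\le C\sqrt\eta\,p+C\sqrt p\ln p,\qquad0<\eta\le1 .
\end{equation}
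In particular $J\le Cp$. Let $\Omega_0$ be the event on which the conclusion of
Proposition \ref{prop:an} holds for all pairs $(\tau_j,q_j)$ with $j<J$. Its
complement has probability at most $Cp\,e^{-4p}$.

\emph{Step 2: one step.}
Let $\hat\xi_j$ be the approximation at time $\tau_j$, with $\hat\xi_0:=G_0$.
Put $V(s,x):=h_ju(\tau_j-h_js,x)$, and let $y'=V(s,y)$ with $y(0)=\hat\xi_j$.
For the error analysis, suppose that $\Omega_0$ occurs and
\begin{equation}\label{eq:close}
 \|\hat\xi_j-\xi_{\tau_j}\|\le c_1\omega_j/4 .
\end{equation}
Then $y(s)=\sum_iy_is^i$, with $i\|y_i\|\le8^{1-i}$ for $i\ge1$. In particular,
$y'$ is within $\frac878^{-p}$ of a polynomial of degree less than $p$ on
$[0,1]$.

The implicit sampler takes $\hat\xi_{j+1}:=\Pi(1)$ from Lemma \ref{lem:col}.
This uses $p$ stages and gives
\begin{equation}\label{eq:local}
 \|\hat\xi_{j+1}-y(1)\|\le5\cdot8^{-p}.
\end{equation}

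The explicit sampler recovers one Taylor coefficient from each drift
evaluation. Put $\varepsilon_p:=8^{-p}$. For $i=p-1,\dots,0$ put
$r_i:=\varepsilon_{i+1}/3$ and $\varepsilon_i:=r_i^{i+1}$. Define
$\Pi_0\equiv\hat\xi_j$ and
\[
 \Pi_{i+1}(s):=\Pi_i(s)+\frac{V(r_i,\Pi_i(r_i))-\Pi_i'(r_i)}{(i+1)r_i^i}\,s^{i+1},\qquad
 \hat\xi_{j+1}:=\hat\xi_j+\sum_{i=1}^pw_iV(s_i,\Pi_p(s_i)).
\]
This is an explicit Runge--Kutta step with $2p$ stages. We claim that the
distances of the coefficients of $\Pi_i$ from $y_0,\dots,y_i$ add up to at most
$\varepsilon_i$. This is clear for $i=0$. If it holds for $i$, then the
identity $y'(r_i)=V(r_i,y(r_i))$, the Lipschitz bound on $V$ and the bounds on
the Taylor coefficients give
\[
 \big\|V(r_i,\Pi_i(r_i))-\Pi_i'(r_i)-(i+1)y_{i+1}r_i^i\big\|
 \le\tfrac12\big(\tfrac87r_i^{i+1}+\varepsilon_i\big)+\tfrac17r_i^{i+1}+i\varepsilon_i
 \le(i+2)r_i^{i+1}.
\]
So the new coefficient has error at most $2r_i$. As
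$\varepsilon_i+2r_i\le\varepsilon_{i+1}$, the claim follows. Thus
$\|\Pi_p-y\|\le3\cdot8^{-p}$ on $[0,1]$. The Gauss rule integrates $y'$ with
error at most $\frac{16}78^{-p}$, and \eqref{eq:local} holds again.

\emph{Step 3: the global error.}
Work on $\Omega_0$, and propagate the local errors with the exact flow. If
\eqref{eq:close} holds at all indices before $j$, then
\begin{equation}\label{eq:global}
 \|\hat\xi_j-\xi_{\tau_j}\|\le e^\ell\big(\ell e^{-p}+5j\,8^{-p}\big)\le Ce^{-p}.
\end{equation}
For $j<J$ we have $\omega_j\ge e^{-p/2}$, so \eqref{eq:global} implies
\eqref{eq:close} when $p$ is large. By induction, \eqref{eq:global} holds for
all $j\le J$. Hence $Y:=\hat\xi_J$ satisfies $\|Y-\xi_0\|\le Ce^{-p}$ on
$\Omega_0$.

In both samplers, the output weights have absolute sum at most
\[
 \sum_jh_je^{-\tau_j/2}\le\int_0^\infty e^{-s/2}\dd s=2 .
\]
By Lemma \ref{lem:col}(i), the same bound holds for every row of the implicit
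tableau. It also gives $\|Y-\xi_0\|\le3\ell$ everywhere, however large the
internal coefficients of the explicit sampler are. Therefore
$\E\|Y-\xi_0\|^2\le Ce^{-2p}+Cp\,e^{-4p}$, which completes the proof.
\end{proof}

\subsection{The sharp constant in fixed dimension}
To match the constant in Theorem \ref{thm:low}, we spread the nodes almost
uniformly in $\ln\tau$ over long blocks. Their density decreases from one block
to the next.

For $\nu>0$, let
$E_\nu:=\{s\in\C:2s-1=\sin z,\ |\operatorname{Im}z|<\nu\}$ be the Bernstein
ellipse around $[0,1]$. We use the following classical facts
\cite[Chapters 8 and 19]{Tr}. A polynomial of degree $P$ bounded by $M$ on
$[0,1]$ is bounded by $Me^{P\nu}$ on $E_\nu$. If a function is holomorphic and
bounded by $M$ on $E_\nu$, its $j$-th Chebyshev coefficient is at most
$2Me^{-j\nu}$. The $P$-point Gauss rule therefore integrates it with error at
most $4Me^{-2P\nu}/(1-e^{-\nu})$.

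\begin{thm}\label{thm:sharp}
(Main result: the optimal rate in fixed dimension)
Let $k\ge2$, $d\ge1$ and $K\ge3$. Let $e_n$ be the infimum of $\err_{k,d}(\T)$
over deterministic tableaux, explicit or implicit, with at most $n$ stages and
$|\T|\le K$. Then
\[
 \lim_{n\to\infty}\frac{-\ln e_n}{\sqrt n}=\pi\sqrt{k+1}.
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:low}, only the upper bound on $e_n$ remains. Fix
$\eta\in(0,1/\alpha)$ and let $p$ be a large integer. In this proof, constants
may also depend on $d$ and $\eta$, but not on $g$ or $p$. We work on
$\Omega_0\cap\{\|\xi_0\|\le p\}$. Since $\|\xi_0-G_0\|\le\ell$, the complement
of this event has probability at most $Cp\,e^{-4p}$.

\emph{Step 1: away from the endpoint.}
Run the implicit sampler of Theorem \ref{thm:up} up to the first grid time that
is at most $e^{-\eta p}$. By \eqref{eq:global}, the error there is at most
$Ce^{-p}$. By \eqref{eq:count}, this takes at most
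$(C_0\sqrt\eta+o(1))p^2$ stages, where $C_0$ does not depend on $\eta$.

\emph{Step 2: the solution near the endpoint.}
Put $U(\tau,x):=P_\tau g(x)$ and
\[
 \mathcal S:=\{\tau\in\C:0<|\tau|<p^{-3},\ |\arg\tau|<(1-\eta)\pi/2\}.
\]
Let $\tau\in\mathcal S$ and $x\in\C^d$ with $\|x-\xi_0\|<|\tau|^{1/2}$. Then
$\|e^{-\tau}x-\xi_0\|\le C|\tau|^{1/2}$, and $s:=1-e^{-2\tau}$ satisfies
$|s|\asymp|\tau|$ and $\operatorname{Re}(1/s)\ge c/|\tau|$. Consider the
complex heat kernel with variance $s$ and center $e^{-\tau}x$. It has integral
$1$, and its modulus at $z\in\R^d$ is at most
$C|\tau|^{-d/2}e^{-c\|z-\xi_0\|^2/|\tau|}$. Its gradient obeys the same bound
with an extra factor $|\tau|^{-1/2}$. Hence $U$ extends holomorphically to
these $(\tau,x)$, and
\[
 |U-g(\xi_0)|\le C|\tau|^{1/2}\le\tfrac\rho2,\qquad
 \|\nabla^jU\|\le C\quad(1\le j\le k),\qquad
 \|\nabla^{k+1}U\|\le C|\tau|^{-1/2}.
\]
In particular, $u=\nabla U/U$ and $Du$ are holomorphic and bounded. Picard
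iteration for $\xi_\tau=\xi_0-\int_0^\tau u(s,\xi_s)\dd s$ extends $\xi$
holomorphically to $\mathcal S$, with $\|\xi_\tau-\xi_0\|\le C|\tau|$.

Let $r:=\lceil\alpha\rceil$. For $j\ge1$ we have
$\xi^{(j)}=-(\partial_\tau-u\cdot\nabla)^{j-1}u$ along the solution, and
$\partial_\tau U=\Delta U-x\cdot\nabla U$. So $\xi^{(j)}$ is a polynomial in
$\xi_\tau$ and in the spatial derivatives of $U$ divided by $U$. Each monomial
contains at most $2j-1$ derivatives in total. Now $2r-1=k$ for odd $k$, and
$2r-1=k+1$ for even $k$. In both cases
\[
 \|\xi^{(j)}_\tau\|\le p^C\quad(j<r),\qquad\|\xi^{(r)}_\tau\|\le p^C|\tau|^{\alpha-r}.
\]
Integrating from $0$, we find a polynomial $\chi$ of degree less than $r$, with
coefficients bounded by $p^C$, such that
\begin{equation}\label{eq:taylor}
 \|\xi_\tau-\chi(\tau)\|+|\tau|\,\|\xi'_\tau-\chi'(\tau)\|\le p^C|\tau|^\alpha,
 \qquad\tau\in\mathcal S .
\end{equation}

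\emph{Step 3: one block.}
Put $a:=\sin((1-\eta)\pi/2)$, and define $\nu_1>0$ by $a\cosh\nu_1=1$. Choose
$D=D(\eta)$ so large that
\[
 \nu_0:=\frac{(1-\eta)\pi}{2D}\le\frac{\nu_1}2,\qquad
 B:=(1-\eta)\pi D\ge\frac2{\eta\nu_1}.
\]
A block starts at a time $\bar\tau\in(e^{-p/\alpha},e^{-\eta p}]$ and ends at
$\bar\tau e^{-B}$. Parametrize it by
\[
 \tau(s):=\bar\tau\exp\big(-\tfrac B2-D\arcsin(a(2s-1))\big),\qquad s\in[0,1].
\]
This function is holomorphic on $E_{\nu_1}$, with $|\tau(s)|\le C\bar\tau$.
Contracting $E_{\nu_0}$ towards its center by the factor $a$ maps it into
itself. Hence $|\arg\tau(s)|<D\nu_0$ on $E_{\nu_0}$, and
$\tau(E_{\nu_0})\subset\mathcal S$ for large $p$.

On the block, apply collocation to $V(s,x):=-\tau'(s)u(\tau(s),x)$, for which
$\ell_V\le C\bar\tau$. The number of nodes is
\begin{equation}\label{eq:P}
 P:=\Big\lceil\frac{p-\alpha\ln(1/\bar\tau)}{2\nu_0}\Big\rceil+\Big\lceil\frac{2p}{\nu_1}\Big\rceil\le Cp .
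\end{equation}
Thus $\bar\tau^\alpha e^{-2P\nu_0}\le e^{-p}$. Let $y(s):=\xi_{\tau(s)}$, let
$\Pi$ be the collocation polynomial with $\Pi(0)=y(0)$, and put $R:=\Pi-y$. We
show that
\begin{equation}\label{eq:block}
 \|R(1)\|\le p^Ce^{-p}.
\end{equation}

Split $y$ into $\chi(\tau(s))$ and a remainder. By \eqref{eq:taylor}, the
$j$-th Chebyshev coefficient of $y$ is at most
$p^C(e^{-j\nu_1}+\bar\tau^\alpha e^{-j\nu_0})$. For $j\ge P$ we have
$e^{-j\nu_1}\le e^{-p}e^{-j\nu_0}\le\bar\tau^\alpha e^{-j\nu_0}$. Let $y_P$ be
the Chebyshev truncation of $y$ at degree $P$. Summing the tail gives
\[
 \|y-y_P\|+\|y'-y_P'\|\le p^C\bar\tau^\alpha e^{-P\nu_0}\ \text{ on }[0,1],\qquad
 \|y-y_P\|\le p^C\bar\tau^\alpha\ \text{ on }E_{\nu_0-1/p}.
\]
Apply Lemma \ref{lem:col}(ii), and then the growth bound to the polynomial
$\Pi-y_P$. We obtain
\begin{equation}\label{eq:R}
 \|R\|\le p^C\bar\tau^\alpha e^{-P\nu_0}\ \text{ on }[0,1],\qquad
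 \|R\|\le p^C\bar\tau^\alpha\ \text{ on }E_{\nu_0-1/p}.
\end{equation}

Let $A(s):=D_xV(s,y(s))$, and let $\Psi'=-\Psi A$ with $\Psi(1)=\mathbf I_d$.
In the variable $\tau$, this is a linear equation with bounded holomorphic
coefficients on the convex set $\mathcal S$. So $\Psi$ is holomorphic and
bounded on $E_{\nu_0}$. Since $R(0)=0$,
\[
 R(1)=\int_0^1(\Psi R)'\dd s .
\]
We compare this integral with its $P$-point Gauss sum. By \eqref{eq:R} and
Cauchy's estimate, the integrand is bounded by $p^C\bar\tau^\alpha$ on
$E_{\nu_0-2/p}$. As $P\le Cp$, the quadrature error is at most
$p^C\bar\tau^\alpha e^{-2P\nu_0}\le p^Ce^{-p}$. At a Gauss node, the
collocation equations give
\[
 (\Psi R)'=\Psi\big(V(s,\Pi)-V(s,y)-AR\big).
\]
At real points $\|D^2u(\tau,\cdot)\|\le C\tau^{-1/2}$, because $\nabla g$ is
Lipschitz. Together with $|\tau'|\le C\tau$, this gives $\|D_x^2V\|\le C$. The
Gauss sum is therefore at most $C\sup_{[0,1]}\|R\|^2\le p^Ce^{-p}$. This proves
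\eqref{eq:block}.

\emph{Step 4: conclusion.}
Use consecutive blocks until a time $\tau_*\le e^{-p/\alpha}$ is reached. Cross
$[0,\tau_*]$ by collocation with $r$ nodes, with $\tau$ linear in $s$. By
\eqref{eq:taylor} and Lemma \ref{lem:col}(ii), this last step has local error
at most $p^C\tau_*^\alpha\le p^Ce^{-p}$.

There are at most $p/(\alpha B)+1$ blocks, and their starting times decrease
geometrically. By Lemma \ref{lem:col}(i), the Lipschitz constants of the
numerical steps after Step 1 have a bounded product. These steps add only
$o(1)$ to the row sums, so $|\T|\le3$. Hence $\|Y-\xi_0\|\le p^Ce^{-p}$ on the
good event, and $\|Y-\xi_0\|\le4\ell$ everywhere. It follows that
$\err_{k,d}(\T)\le p^Ce^{-p}$.

By \eqref{eq:P}, the number of stages in the blocks is at most
\[
 \sum_{j\ge0}\frac{(p-\alpha jB)_+}{2\nu_0}+\frac{2p^2}{\alpha B\nu_1}+\mathcal O(p)
 \le\frac{p^2}{4\alpha B\nu_0}+\eta p^2+\mathcal O(p).
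\]
Here $4\alpha B\nu_0=(k+1)\pi^2(1-\eta)^2$. The total number of stages is
therefore at most
\[
 \Big(\frac1{(k+1)\pi^2(1-\eta)^2}+\eta+C_0\sqrt\eta+o(1)\Big)p^2 .
\]
Since $e_n$ is nonincreasing, letting $p\to\infty$ and then $\eta\to0$
completes the proof.
\end{proof}

The constant in Theorem \ref{thm:sharp} cannot be attained uniformly in the
dimension when $k\ge4$. This follows from Theorem \ref{thm:high}(i), because
$2\pi<\pi\sqrt5$.

Theorem \ref{thm:sharp} also holds for explicit tableaux if $n$ counts the
distinct pairs $(t_j,G_j)$ instead of the stages. Indeed, the proof of Theorem
\ref{thm:low} uses only that the $\sigma_j$ take at most $n$ values.
Conversely, our implicit steps can be solved to any accuracy by fixed-point
sweeps, which create no new pairs.

Inverting the error bounds gives the cost of a prescribed accuracy.

\begin{proposition}\label{prop:cost}
Let $k\ge2$ and $\epsilon\to0$, and consider deterministic tableaux. For fixed
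$d$ and $K\ge3$, the least number of stages of a tableau with $|\T|\le K$ and
$\err_{k,d}(\T)\le\epsilon$ is
\[
 (1+o(1))\,\frac{\ln^2(1/\epsilon)}{(k+1)\pi^2}.
\]
The least number of drift evaluations of an explicit tableau with
$\sup_d\err_{k,d}(\T)\le\epsilon$ is $\Theta(\ln^2(1/\epsilon))$.
\end{proposition}

Table \ref{tab} places these counts beside the earlier ones.

\begin{table}[h]
\caption{Stages needed for accuracy $\epsilon$ in $\W$, with exact drift.}
\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lclcc}
\toprule
 & $k$ & Samplers & Number of stages & Matching lower bound\\
\midrule
\cite{HJ} & $2$ & Euler & $\mathcal O(d/\epsilon^2)$ & --\\
\cite{WZ} & $3$ & Euler & $\mathcal O(d/\epsilon)$ & --\\
\cite{LWZ} & $4$ & Scheme \eqref{eq:lwz} &
 $\mathcal O(d\epsilon^{-2/3}\ln^{2/3}(d/\epsilon))$ & --\\
This work & $\ge2$ & Explicit SRK, all $d$ & $\Theta(\ln^2(1/\epsilon))$ & Yes\\
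This work & $4$ & SRK with $|\T|\le K$, fixed $d$ &
 $\sim\ln^2(1/\epsilon)/(5\pi^2)$ & Yes, with the constant\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:end}
Under Assumption \ref{ass} and with exact drift, the algebraic rate of
\cite{LWZ} can be improved to a dimension-free root-exponential rate. No
deterministic Runge--Kutta tableau does better over all dimensions. In fixed
dimension, with bounded coefficient sums, the endpoint singularity fixes the
exponent at $\pi\sqrt{(k+1)n}$.

Several questions remain open. Our optimal explicit sampler has enormous
internal coefficients, so it is a result about exact arithmetic. Solving each
implicit step of Theorem \ref{thm:up} by $\mathcal O(p)$ sweeps gives an
explicit sampler with $|\T|\le2$, but it uses
$\mathcal O(\ln^3(1/\epsilon))$ evaluations. We do not know whether
$\mathcal O(\ln^2(1/\epsilon))$ evaluations suffice with bounded coefficient
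sums. The sharp dimension-free constant and the effect of random nodes in fixed
dimension are also unknown. Finally, our lower bounds do not apply to rejection
steps, or to the adaptive time stepping suggested in \cite{LWZ}.

\appendix
\section{Proofs of Lemmas \ref{lem:newman} and \ref{lem:hankel}}\label{app:A}
Both proofs use the identity
\begin{equation}\label{eq:pi}
 \int_0^\infty\ln\Big|\frac{s-\sigma}{s+\sigma}\Big|\frac{\mathrm ds}s
 =2\int_0^\infty\ln\tanh(x/2)\dd x=-\frac{\pi^2}2,\qquad\sigma>0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:newman}]
Put $\nu:=\alpha+n^{-1/2}$ and
\[
 \phi(s):=\frac{s^{\nu-1}}{(1+s)^{\nu+1}}\prod_{j=1}^n\Big(\frac{s-\sigma_j}{s+\sigma_j}\Big)^2 .
\]
This function is nonnegative on $[0,\infty)$. It vanishes at $0$ and at every
$\sigma_j$. In the sector $|\arg s|\le\frac\pi2+\frac1{2n}$ we have
$\operatorname{Re}s\ge-|s|/(2n)$. The product therefore has modulus at most
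$\big(\frac{2n+1}{2n-1}\big)^n\le3$ there, and
$|\phi(s)|\le C|s|^{\nu-1}(1+|s|)^{-\nu-1}$.

Let $\mathcal C$ be the boundary of the sector, oriented upwards. Insert
$(s-z)^{-1}=\int_0^\infty e^{-\lambda(s-z)}\dd\lambda$ into Cauchy's formula.
For $s>0$ this gives
\[
 \phi(s)=\int_0^\infty\psi(\lambda)e^{-\lambda s}\dd\lambda,\qquad
 \psi(\lambda):=\frac1{2\pi\mathrm i}\int_{\mathcal C}\phi(z)e^{\lambda z}\dd z .
\]
On $\mathcal C$ we have $\operatorname{Re}z\le-|z|/(4n)$, so
$|\psi(\lambda)|\le C\min\{1,(n/\lambda)^\nu\}$. Thus $\psi$ is integrable and
the representation extends to $s=0$. The same bound gives
$\int_0^\infty|\psi|/\mathsf w\dd\lambda\le Cn^{\alpha+1/2}$. As
$\phi(\sigma_j)=0$,
\[
 \int_0^1\phi\dd s=\int_0^\infty\psi\,\mathcal E\dd\lambda
 \le Cn^{\alpha+1/2}\sup_{\lambda>0}\mathsf w(\lambda)|\mathcal E(\lambda)| .
\]
For a lower bound, apply Jensen's inequality with the probability measure
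$\mathrm ds/(Ts)$ on $[e^{-T},1]$. The integrand in \eqref{eq:pi} is
nonpositive, so
\[
 \int_0^1\phi\dd s\ge2^{-\nu-1}\,T\exp\Big(-\frac{\nu T}2-\frac{\pi^2n}T\Big).
\]
With $T=\pi\sqrt{2n/\nu}$, the exponent equals $-\pi\sqrt{2\nu n}$, which is at
least $-\pi\sqrt{2\alpha n}-\pi$. Comparing the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hankel}]
By linear algebra, there is a real sum
$\phi(s)=\sum_{i=0}^nv_ie^{-\lambda_is}$ with $\max_i|v_i|=1$ that vanishes at
all $\sigma_j$. Then
\[
 \int_0^1\phi^2\dd s=\sum_{i,i'}v_iv_{i'}\mathcal E(\lambda_i+\lambda_{i'})
 \le(n+1)^2\max_{\lambda\in\Lambda}|\mathcal E(\lambda)| .
\]
Choose $i$ with $|v_i|=1$. The distance in $L^2(0,\infty)$ from
$e^{-\lambda_is}$ to the span of the other exponentials is given by Cauchy's
determinant \cite[Section 4.2]{BE}. Hence
\[
 \int_0^\infty\phi^2\dd s
 \ge\frac1{2\lambda_i}\prod_{i'\ne i}\Big(\frac{\lambda_i-\lambda_{i'}}{\lambda_i+\lambda_{i'}}\Big)^2
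 \ge\frac1{2\lambda_n}\prod_{l\ge1}\tanh^4\Big(\frac{l\pi}{2\sqrt n}\Big)
 \ge\frac{e^{-2\pi\sqrt n}}{2\lambda_0}.
\]
The last step compares a monotone sum with the integral in \eqref{eq:pi}.
Finally, $n+1\le e^{\sqrt n}$ gives
\[
 \int_1^\infty\phi^2\dd s\le\frac{(n+1)^2e^{-2\lambda_0}}{2\lambda_0}
 \le\frac{e^{-8\sqrt n}}{2\lambda_0}\le\frac{e^{-2\pi\sqrt n}}{4\lambda_0}.
\]
So $\int_0^1\phi^2\dd s\ge e^{-2\pi\sqrt n}/(20\sqrt n)$, as required.
\end{proof}

\section{Proof of Proposition \ref{prop:an}}\label{app:B}
\begin{proof}
The operators $P_\zeta$ on $L^2(\gamma)$ depend holomorphically on $\zeta$ for
$\operatorname{Re}\zeta>0$. For $q\ge2$ they are contractions of complex
$L^q(\gamma)$ whenever
$(q-2)|\operatorname{Im}\zeta|\le2\sqrt{q-1}\operatorname{Re}\zeta$; see
\cite{Ep,LP}. In particular,
\begin{equation}\label{eq:sector}
 \|P_\zeta\phi\|_q\le\|\phi\|_q\qquad\text{if }
 |\operatorname{Im}\zeta|\le q^{-1/2}\operatorname{Re}\zeta .
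\end{equation}
This extends to $\C^d$-valued $\phi$. Indeed, apply it to the inner product of
$\phi$ with a standard complex Gaussian vector and average the $q$-th powers.

\emph{Step 1: a time derivative.}
We use the Maurey--Pisier rotation argument. If $e^{-s}=\cos\theta$, then
\[
 \partial_sP_sg(x)=(e^{2s}-1)^{-1/2}\,
 \E\big\langle\nabla g(x\cos\theta+Z\sin\theta),\,Z\cos\theta-x\sin\theta\big\rangle .
\]
For $x\sim\gamma$, the two rotated vectors are independent standard Gaussians.
Hence $\psi:=\partial_sP_sg|_{s=\tau/4}$ satisfies
\begin{equation}\label{eq:psi}
 \|\psi\|_q\le L\sqrt q\,(e^{\tau/2}-1)^{-1/2}\le3L\omega\sqrt q/\tau .
\end{equation}

\emph{Step 2: complex arguments.}
Fix $x\in\R^d$. For $\phi\in L^2(\gamma)$, the Gaussian shift formula gives
\[
 P_{\tau/2}\phi(x+w)=\E\Big[\phi\big(e^{-\tau/2}x+\sqrt{1-e^{-\tau}}Z\big)\,e^{v\cdot Z-v\cdot v/2}\Big],
 \qquad v:=\frac w{\sqrt{e^\tau-1}} .
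\]
The right side is entire in $w\in\C^d$. For $\|w\|\le\omega$ we have
$\|v\|\le1$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cm}
 \|P_{\tau/2}\phi(x+w)\|\le\sqrt e\,\mathcal M\phi(x),\qquad
 \mathcal M\phi:=\big(P_{\tau/2}\|\phi\|^2\big)^{1/2}.
\end{equation}
Note that $\|\mathcal M\phi\|_q\le\|\phi\|_q$.

The function $U(z,w):=P_{\tau/2}[P_{\tau/2+z}g](x+w)$ is a holomorphic
extension of $P_{\tau+z}g(x+w)$ for $|z|<\tau/4$. By analytic continuation from
real arguments,
\[
 \nabla_wU=e^{-\tau-z}P_{\tau/2}[P_{\tau/2+z}\nabla g](x+w),\qquad
 \partial_zU=P_{\tau/2}[P_{\tau/4+z}\psi](x+w).
\]
Put $r:=\tau/(16\sqrt q)$. Let $M(x)$ be the average over the circle $|z|=2r$
of
\[
 2\sqrt e\,\Big(\mathcal M[P_{\tau/2+z}\nabla g](x)
 +\frac\tau{\omega\sqrt q}\,\mathcal M[P_{\tau/4+z}\psi](x)\Big).
\]
Cauchy's formula and \eqref{eq:cm} give
\begin{equation}\label{eq:U}
 \|\nabla_wU\|\le e^{-\tau/2}M(x),\qquad
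 |\partial_zU|\le\frac{\omega\sqrt q}\tau M(x)\qquad(|z|\le r,\ \|w\|\le\omega).
\end{equation}
For $|z|=2r$, both $\tau/2+z$ and $\tau/4+z$ lie in the sector of
\eqref{eq:sector}. By \eqref{eq:psi} and Minkowski's inequality,
$\|M\|_q\le8\sqrt e\,L$.

\emph{Step 3: the good event.}
Put $A:=8e^{3/2}L$. Markov's inequality gives
$\gamma(M>A/\omega)\le(\omega/e)^q$. The law of $\xi_\tau$ has density
$P_\tau g$, and $\|P_\tau g\|_2\le\|g\|_2\le1+L$ by the Gaussian Poincar\'e
inequality. Therefore
\[
 \mathbb P\big(M(\xi_\tau)>A/\omega\big)\le(1+L)(\omega/e)^{q/2}.
\]
Take $x=\xi_\tau$ outside this event. Choose $c_1>0$ so small that
\[
 c_1^2\le\tfrac1{128},\qquad c_1^2\ell\le\tfrac12,\qquad c_1A\le\rho/64 .
\]
We use the inequality $\tau e^{-\tau/2}\le\omega^2\le1$. It bounds the real
Lipschitz constant of $V$ by $h\ell e^{-\tau/2}\le\frac12$. Next let
$|z|\le8h$ and $\|w\|\le c_1\omega$, and note that $8h\le r$. By \eqref{eq:U},
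\[
 |U(z,w)-U(0,0)|\le A(c_1+8c_1^2)\le\rho/2 .
\]
Since $U(0,0)\ge\rho$, the field $V(s,x+w)=h(\nabla_wU/U)(-hs,w)$ is
holomorphic for $|s|<8$ and $\|w\|<c_1\omega$. There
\[
 \|V\|\le c_1^2\tau\cdot\frac{2e^{-\tau/2}A}{\rho\omega}\le\frac{c_1\omega}{32}.
\]
By Cauchy's estimate, $V$ is $\frac1{16}$-Lipschitz in $w$ on
$\|w\|\le c_1\omega/2$.

Now let $\|y(0)-x\|\le c_1\omega/4$. Consider the holomorphic functions on
$|s|<8$ with values within $c_1\omega/2$ of $x$. The Picard map
$\varphi\mapsto y(0)+\int_0^sV(s',\varphi(s'))\dd s'$ preserves this set and
contracts it with ratio $\frac12$. Its fixed point is the required extension of
$y$, and $\|y'\|\le c_1\omega/32\le1$.
\end{proof}
\end{document}
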